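# Exact Convergence Rates on Convex Domains: One Extension and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\mathbb R^d$, gradient descent has the same exact worst-case rate for the function value as for the squared gradient norm. We ask what remains when $f$ is convex and $L$-smooth only on an open convex set containing the iterates and a minimizer. For $N$ steps of size $\gamma\le 1/(L\ln 2)$ in dimension at least two, we show that the two exact constants differ: they are $1/(1+2N\gamma L)$ and $1/(2N\gamma L)$. The function-value rate proved by Kim remains valid, also under strong convexity, for all stepsizes up to the optimal one-step stepsize. A range of longer stepsizes is left open. For the optimized gradient method, even convergence fails: we construct a strongly convex example on a domain in $\mathbb R^3$.

## 1 Introduction

Let $C\subseteq\mathbb R^d$ be open and convex, and let $f:C\to\mathbb R$ be differentiable. Gradient descent with stepsize $\gamma>0$ is the iteration
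$$x_{k+1}=x_k-\gamma\nabla f(x_k).\tag{GD}$$
Its exact worst-case rates are known when $C=\mathbb R^d$. However, a smoothness constant is often valid only in the region that the algorithm visits. This paper addresses the question: "Do exact rates depend on the behavior of $f$ away from the convex hull of the iterates and the minimizer?"

### 1.1 Assumptions

For real $\mu<L$, let $\mathcal F_{\mu,L}(C)$ be the set of differentiable functions on $C$ satisfying
$$\frac\mu2\|q-p\|^2\le f(q)-f(p)-\langle\nabla f(p),q-p\rangle\le\frac L2\|q-p\|^2\qquad(p,q\in C).\tag{1.1}$$
Objective functions always have $\mu\ge0$ and a minimizer $x_*\in C$. Thus $\nabla f(x_*)=0$, and we write $f_*=f(x_*)$. We consider only runs whose iterates stay in $C$, so no constraint is ever active and no projection is used. The number of steps is $N\ge1$.

### 1.2 History of the problem

Put $\eta=1-\gamma\mu$, $\rho=1-\gamma L$, and
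$$E_N(\sigma)=\sum_{j=1}^{2N}\sigma^{-j},\qquad \tau_N=\frac1{1+\gamma L\min\{E_N(\eta),E_N(\rho)\}},$$
where $E_N(0)=\infty$. For $\gamma\in(0,2/L)$, we have $E_N(\eta)\le E_N(\rho)$ exactly when $\gamma$ is at most the optimal stepsize $\gamma^*(N,\mu,L)$; see [5, §4.2]. The stepsize $\gamma^*(1,\mu,L)$ exceeds $1/L$, and it equals $3/(2L)$ when $\mu=0$.

**Theorem 1.1** ([5, Thms. 1.3 and 1.5], [10]). *Let $f\in\mathcal F_{\mu,L}(\mathbb R^d)$ with $\mu\ge0$, and let $\gamma\in(0,2/L)$. Then (GD) satisfies*
$$f(x_N)-f_*\le\tau_N\,\frac{L\|x_0-x_*\|^2}2,\tag{1.2}$$
$$\frac{\|\nabla f(x_N)\|^2}{2L}\le\tau_N\,\bigl(f(x_0)-f_*\bigr).\tag{1.3}$$
*Both bounds are attained.*

The bound (1.2) was conjectured in [3, 12], and (1.3) is due to Rotaru, Glineur and Patrinos [10]. Kim [5] proved (1.2) by converting a proof of its "mirror" (1.3), in the spirit of H-duality [7]. Later work gave another certificate at the optimal stepsize [16] and a general theory of this duality [11]. These results concern functions on the whole space.

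Drori [2] showed that a function in $\mathcal F_{0,L}(C)$ can violate the interpolation inequality on which these proofs rest. That does not decide whether the rates themselves fail, and we know of no earlier example in which they do.

Our first result extends (1.2). Define
$$e_0=0,\qquad e_{n+1}=\min_{\sigma\in\{\eta,\rho\}}\frac{e_n+1+\sigma}{\sigma^2},\tag{1.4}$$
where a fraction with zero denominator is $+\infty$.

**Theorem 1.2.** *Let $f\in\mathcal F_{\mu,L}(C)$ with $\mu\ge0$, let $\gamma\in(0,2/L)$, and suppose that $x_*$ and the iterates $x_0,\dots,x_N$ of (GD) lie in $C$. Then*
$$f(x_N)-f_*\le\frac1{1+\gamma Le_N}\cdot\frac{L\|x_0-x_*\|^2}2.\tag{1.5}$$
*The factor $1/(1+\gamma Le_N)$ equals $\tau_N$, and is therefore exact, if $\gamma\le\gamma^*(1,\mu,L)$, if $\gamma\ge2/(L+\mu)$, or if $N=1$. For the remaining stepsizes it is at most $\tau_{N-n_0}$ for all $N>n_0$, where $n_0$ depends only on $\eta$ and $\rho$.*

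The mirror bound does not extend, however short the steps are.

**Theorem 1.3.** *Fix $d\ge2$ and $\gamma\in(0,2/L)$. Let $\tau_N'$ be the smallest constant that can replace $\tau_N$ in (1.3) for all open convex $C\subseteq\mathbb R^d$, all $f\in\mathcal F_{0,L}(C)$ with a minimizer, and all runs of (GD) in $C$. Then*
$$\tau_N'\ge\frac1{2N\gamma L},$$
*with equality whenever $\gamma L\le1/\ln2\approx1.44$.*

For $\mu=0$ and $\gamma\le\gamma^*(N,0,L)$, we have $\tau_N=1/(1+2N\gamma L)$. Hence (1.3) fails on convex domains for every $N$ and every such stepsize. Together, the two theorems show that the equality of the two rates is not a local property.

For gradient descent with a fixed stepsize $\gamma\le1/(L\ln2)$, this loss is of lower order in $N$. With momentum it can be much larger. Write $x_k^+=x_k-\frac1L\nabla f(x_k)$, set $x_{-1}^+=x_0$, and consider
$$x_{k+1}=x_k^++a_k(x_k^+-x_{k-1}^+)+b_k(x_k^+-x_k).\tag{M}$$
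The optimized gradient method (OGM) [6] has
$$a_k=\frac{\theta_k-1}{\theta_{k+1}},\qquad b_k=\frac{\theta_k}{\theta_{k+1}},\qquad\theta_0=1,\qquad\theta_{k+1}=\frac{1+\sqrt{1+4\theta_k^2}}2 .$$
Its last step uses a larger $\theta_N$, so its output lies on the segment $[x_{N-1}^+,x_N]$. On $\mathbb R^d$ the output has error at most $L\|x_0-x_*\|^2/(N+1)^2$, and OGM is exactly minimax optimal in high dimension [1].

**Theorem 1.4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that $a_k,b_k\ge0$ and*
$$\limsup_{k\to\infty}\bigl(|a_k-1|+|b_k-1|\bigr)<\varepsilon_0 .$$
*Then there are an open convex set $C\subset\mathbb R^3$, a function $f\in\mathcal F_{L/100,L}(C)$ with a minimizer, and a point $x_0$, such that all points $x_k$ and $x_k^+$ of (M) lie in $C$ and*
$$\liminf_{k\to\infty}\ \min_{x\in[x_k^+,\,x_{k+1}]}\bigl(f(x)-f_*\bigr)>0 .$$

OGM has $a_k,b_k\to1$. Thus, on one fixed function and from one fixed initial point, its error stays bounded away from zero as $N\to\infty$.

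The theorem also covers the query points of the triple momentum method [14] tuned for a sufficiently small ratio $\mu/L$. That method has $b_k=1-\sqrt{\mu/L}$ and $a_k=b_k^2/(2-b_k)$.

### 1.3 Where the known proofs leave the domain

For $\mu=0$, the proofs in [3, 5, 6] are weighted sums of the inequalities
$$f(q)\ge f(p)+\langle\nabla f(p),q-p\rangle+\frac1{2L}\|\nabla f(q)-\nabla f(p)\|^2,\tag{1.6}$$
where $p$ and $q$ range over the iterates and $x_*$. To obtain (1.6), one compares the two bounds of (1.1) at the point $q-\frac1L(\nabla f(q)-\nabla f(p))$. This point need not lie in $C$.

The proof for OGM uses the Drori–Teboulle pattern of multipliers studied in [5, §3.4]. Theorem 1.4 therefore shows that such a certificate does not even imply convergence on a convex domain. By contrast, the usual proof for Nesterov's method applies (1.1) only among the points $x_k$, $x_k^+$ and $x_*$, so it remains valid when these lie in $C$.

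### 1.4 Our strategy

In Section 3 we replace (1.6) by a three-point inequality whose proof stays inside a triangle. We apply it along a running average of the iterates. Comparison points of this kind were used for the subgradient method by Zamani and Glineur [15].

In Section 4 we construct a function whose gradient drops from unit size to zero at almost no cost in function value. The matching upper bound comes from working along the segment between consecutive iterates, an idea also used in [2].

In Section 5 we start from the squared distance to a square. Distance functions of polygons and rotationally symmetric cycles were used against the heavy-ball method by Goujaud, Taylor and Dieuleveut [4]. We modify this function near the four points of a cycle, in ways that are compatible on a convex set but not on the whole plane.

## 2 Preliminaries and notation

The next proposition is standard. Part (iii) is the Baillon–Haddad theorem for open convex sets; see [9].

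**Proposition 2.1.** *Let $C$ be open and convex, and let $\mu<L$ be real.*

1. *(i) If each point of $C$ has a neighborhood on which $f$ agrees with a member of $\mathcal F_{\mu,L}(\mathbb R^d)$, then $f\in\mathcal F_{\mu,L}(C)$.*
2. *(ii) If $\nabla f$ is locally Lipschitz, then $f\in\mathcal F_{\mu,L}(C)$ if and only if $\mu I\preceq\nabla^2f\preceq LI$ almost everywhere.*
3. *(iii) If $f\in\mathcal F_{\mu,L}(C)$ and $p,q\in C$, then*
$$\Bigl\|\nabla f(p)-\nabla f(q)-\frac{L+\mu}2(p-q)\Bigr\|\le\frac{L-\mu}2\|p-q\|.\tag{2.1}$$

*Proof.* Condition (1.1) says that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Convexity on a convex set is a local property, which gives (i). Part (ii) follows by mollification.

For (iii), mollify $f$ near the segment $[p,q]$. The mollified Hessian differs from $\frac{L+\mu}2I$ by at most $\frac{L-\mu}2$ in operator norm. Integrate along the segment and pass to the limit, using that differentiable convex functions are $C^1$. ∎

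For $\mu=0$ and $L=1$, inequality (2.1) reads
$$\|\nabla f(p)-\nabla f(q)\|^2\le\langle\nabla f(p)-\nabla f(q),p-q\rangle.\tag{2.2}$$
In Sections 4 and 5 we rescale $f$ so that $L=1$. We write $t_+=\max\{t,0\}$.

## 3 Proof of the function-value bound

### 3.1 A three-point inequality

**Lemma 3.1.** *Let $s>r>0$ and $\psi\in\mathcal F_{-r,s}(C)$. For all $x,y,y'\in C$,*
$$\psi(y)-\psi(y')+\langle\nabla\psi(x),y'-y\rangle\le\frac{s-r}2\|x-y\|^2+\frac{sr}{2(s-r)}\|y'-y\|^2 .$$

*Proof.* Put $v=y'-y$, $w=(s-r)(x-y)$ and $Q=\|w\|^2+sr\|v\|^2$. The right-hand side is $Q/(2(s-r))$. The point
$$z=\frac{(s-r)x+ry+ry'}{s+r}$$
lies in $C$. With $t=2w-(s-r)v$, we have
$$z-y=\frac{w+rv}{s+r},\qquad z-y'=\frac{w-sv}{s+r},\qquad x-z=\frac{r\,t}{s^2-r^2}.$$
Expand around $z$, using the upper bound of (1.1) at $y$ and the lower bound at $y'$. This gives
$$\psi(y)-\psi(y')+\langle\nabla\psi(z),v\rangle\le\frac{s\|w+rv\|^2+r\|w-sv\|^2}{2(s+r)^2}=\frac Q{2(s+r)}.$$
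By (2.1) and the inequality $2(s+r)\|t\|\|v\|\le\|t\|^2+(s+r)^2\|v\|^2$,
$$\begin{aligned}\langle\nabla\psi(x)-\nabla\psi(z),v\rangle&\le\frac{s-r}2\langle x-z,v\rangle+\frac{s+r}2\|x-z\|\|v\|\\&\le\frac r{4(s^2-r^2)}\Bigl(2(s-r)\langle t,v\rangle+\|t\|^2+(s+r)^2\|v\|^2\Bigr)\\&=\frac{rQ}{s^2-r^2}.\end{aligned}$$
The two right-hand sides add up to $Q/(2(s-r))$. ∎

### 3.2 Proof of Theorem 1.2

Since $-1<\rho<\eta\le1$, the numbers $e_n$ are finite and satisfy $e_{n+1}\ge e_n+1+\rho$. In particular, $e_n>0$ for $n\ge1$, and $e_n\to\infty$.

Let $\psi=\frac12\|\cdot\|^2-\gamma f$. Then $\psi\in\mathcal F_{\rho,\eta}(C)$ and $\nabla\psi(x_k)=x_{k+1}$. Put $\tau=1/(1+\gamma Le_N)$, and define points of $C$ by
$$y_0=x_*+\tau(x_0-x_*),\qquad y_{k+1}=\frac{e_{N-k-1}\,y_k+x_{k+1}}{e_{N-k-1}+1}.$$
Note that $y_N=x_N$. Set
$$V_k=\gamma f(y_k)+\frac{\|x_k-y_k\|^2}{2e_{N-k}}\quad(k<N),\qquad V_N=\gamma f(x_N).$$

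We claim that $V_{k+1}\le V_k$. Write $e=e_{N-k-1}$, $e'=e_{N-k}$ and $v=y_{k+1}-y_k$. Then $x_{k+1}-y_{k+1}=ev$, so
$$V_{k+1}=\gamma f(y_{k+1})+\frac e2\|v\|^2 .$$
Let $-r<0<s$ be the roots of $e'\sigma^2-\sigma-(e+1)$. They satisfy $s-r=1/e'$ and $sr/(s-r)=e+1$. By (1.4), this polynomial is nonpositive at $\rho$ and at $\eta$. Hence $[\rho,\eta]\subseteq[-r,s]$, and Lemma 3.1 gives
$$\psi(y_k)-\psi(y_{k+1})+\langle x_{k+1},v\rangle\le\frac{\|x_k-y_k\|^2}{2e'}+\frac{e+1}2\|v\|^2 .$$
The left-hand side equals $\gamma f(y_{k+1})-\gamma f(y_k)+(e+\frac12)\|v\|^2$. This proves the claim.

Combining $V_N\le V_0$ with the upper bound of (1.1) between $x_*$ and $y_0$, we obtain
$$f(x_N)-f_*\le\Bigl(\frac{L\tau^2}2+\frac{(1-\tau)^2}{2\gamma e_N}\Bigr)\|x_0-x_*\|^2=\frac{L\tau}2\|x_0-x_*\|^2,$$
which is (1.5).

It remains to compare the constants. The two branches of (1.4) are the maps $\phi_\sigma(e)=e/\sigma^2+E_1(\sigma)$, with $\phi_0\equiv\infty$. Iterating $\phi_\sigma$ from $0$ produces $E_n(\sigma)$. The case $N=1$ is immediate.

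*Case 1: $\gamma\ge2/(L+\mu)$.* Here $\rho^2\ge\eta^2$ and $1+\rho<1+\eta$. Thus $\phi_\rho<\phi_\eta$ on $[0,\infty)$, and $e_N=E_N(\rho)\le E_N(\eta)$.

*Case 2: $\gamma\le\gamma^*(1,\mu,L)$.* Here $E_1(\eta)\le E_1(\rho)$. This excludes Case 1, so $\eta>|\rho|$. Thus $\phi_\eta\le\phi_\rho$ on $[0,\infty)$, and $e_N=E_N(\eta)\le E_N(\rho)$.

*Case 3: the remaining stepsizes.* Again $\eta>|\rho|$, so $\phi_\eta(e)\le\phi_\rho(e)$ for all large $e$. Since $e_n\to\infty$, there is an $n_0$ with $e_{n+1}=\phi_\eta(e_n)$ for all $n\ge n_0$. Hence $e_N\ge E_{N-n_0}(\eta)$ for $N>n_0$. ∎

**Remark 3.2.** We do not know whether (1.2) itself holds on every convex domain when $N\ge2$ and $\gamma^*(1,\mu,L)<\gamma<2/(L+\mu)$.

## 4 Failure of the "mirror" bound

The following two lemmas prove Theorem 1.3. Recall that $L=1$.

### 4.1 The example

**Lemma 4.1.** *For every $\gamma\in(0,2)$ we have $\tau_N'\ge1/(2N\gamma)$.*

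*Proof.* It suffices to treat $d=2$, since unused coordinates can be added. Let $H(t)=t^2/2$ for $t\le1$, and $H(t)=t-1/2$ for $t\ge1$. Fix $\varepsilon>0$ and put $v_0=\exp(-1/\varepsilon)$. On $D=(-\varepsilon,\infty)\times(v_0/2,2)$, define
$$\Phi(u,v)=H(u-\varepsilon\ln v)-\frac{\varepsilon^2}2(\ln v)^2+2\varepsilon^2(v-1-\ln v).$$
The gradient of $\Phi$ is locally Lipschitz. Almost everywhere, with $n=(1,-\varepsilon/v)^{\mathrm T}$,
$$\nabla^2\Phi=H''(u-\varepsilon\ln v)\,nn^{\mathrm T}+\frac\varepsilon{v^2}\min\{u+\varepsilon,\ 1+\varepsilon+\varepsilon\ln v\}\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$
Both entries of the minimum are positive on $D$, so $\Phi$ is convex. Moreover, $\Phi_{uu}\le1$ and $\Phi_{vv}\le B$ for some constant $B=B(\varepsilon)$. Direct substitution gives
$$\Phi(0,1)=0,\qquad\nabla\Phi(0,1)=0,$$
and
$$\Phi_u(u,v_0)=1,\qquad\Phi(u,v_0)\le u+2\varepsilon\qquad(u\ge0).\tag{4.1}$$

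We now stretch the second coordinate. For $K>0$, put $\ell=1+B/K^2$ and define
$$f(u,Kv)=\Phi(u,v)/\ell\qquad\text{on}\quad C=\{(u,Kv):(u,v)\in D\}.$$
The Hessian of $f$ is positive semidefinite with trace at most $1$, so $f\in\mathcal F_{0,1}(C)$. The point $(0,K)$ is a minimizer, and $f_*=0$.

In the coordinates $(u,v)$, gradient descent on $f$ reads
$$(u,v)\mapsto\Bigl(u-\frac\gamma\ell\Phi_u(u,v),\ v-\frac\gamma{\ell K^2}\Phi_v(u,v)\Bigr).$$
Start at $(N\gamma,v_0)$ and let $K\to\infty$. By (4.1), continuity of $\nabla\Phi$, and induction, the $k$-th iterate converges to $((N-k)\gamma,v_0)$ for each $k\le N$. These limits lie in the open set $D$, so the run stays in $C$ for large $K$.

We also have $\|\nabla f(x_N)\|\to1$ and $f(x_0)-f_*\le N\gamma+2\varepsilon$. Therefore $\tau_N'\ge1/(2N\gamma+4\varepsilon)$. Let $\varepsilon\to0$. ∎

### 4.2 The matching upper bound

**Lemma 4.2.** *Let $f\in\mathcal F_{0,1}(C)$ and $\gamma\le1/\ln2$. Every run of (GD) in $C$ satisfies*
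$$f(x_0)-f(x_N)\ge N\gamma\|\nabla f(x_N)\|^2 .$$

*Proof.* Write $g_k=\nabla f(x_k)$, fix $k<N$, and let $\varphi(t)=\nabla f(x_k-t\gamma g_k)$ for $t\in[0,1]$. By (2.2), $\varphi$ is Lipschitz and $\|\varphi'\|^2\le-\gamma\langle\varphi',g_k\rangle$ almost everywhere. Integration by parts gives
$$\begin{aligned}f(x_k)-f(x_{k+1})&=\gamma\int_0^1\langle\varphi,g_k\rangle\,dt\\&=\gamma\langle2g_{k+1}-g_k,g_k\rangle-\gamma\int_0^1(1+t)\langle\varphi',g_k\rangle\,dt\\&\ge\gamma\|g_{k+1}\|^2-\gamma\|g_{k+1}-g_k\|^2+\int_0^1(1+t)\|\varphi'\|^2\,dt .\end{aligned}$$
By the Cauchy–Schwarz inequality, the last integral is at least $\|g_{k+1}-g_k\|^2/\ln2$. Hence $f(x_k)-f(x_{k+1})\ge\gamma\|g_{k+1}\|^2$.

Applying (2.2) to $x_k$ and $x_{k+1}$ also gives
$$\|g_k\|^2-\|g_{k+1}\|^2\ge(2/\gamma-1)\|g_k-g_{k+1}\|^2\ge0 .$$
Thus each step decreases $f$ by at least $\gamma\|g_N\|^2$. Sum over $k$. ∎

**Remark 4.3.** On $\mathbb R^d$, Lemma 4.2 is known for $\gamma\le3/2$; see [10, 13]. Our threshold $1/\ln2$ is the logarithmic mean of $1$ and $2$, whereas $3/2$ is their arithmetic mean. We have not determined $\tau_N'$ for longer steps, nor its analogue for $\mu>0$.

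## 5 Proof of the nonconvergence theorem

Identify $(u,v)\in\mathbb R^2$ with $z=u+iv$. For $k\in\mathbb Z$, define
$$p_k=i^k(35+12i),\qquad q_k=\frac{2+i}5\,p_k,$$
and let
$$U=\{(u,v):|23u+47v|<1380,\ |47u-23v|<1380\}.$$
The open square $U$ is invariant under multiplication by $i$. It contains the four points $p_k$, which have modulus $37$, and the closed unit disks around the points $q_k$. Since $(3+i)(2+i)/5-1=i$, we have
$$p_{k+1}=3q_k-q_{k-1}-p_k.\tag{5.1}$$
Thus the points $p_k$ form a cycle of (M) with $a_k=b_k=1$ on any function whose gradient at $p_k$ is $p_k-q_k$. We need such a function with curvature strictly between $0$ and $1$.

### 5.1 The planar function

**Lemma 5.1.** *There is a function $G\in\mathcal F_{0,1}(U)$ with $\nabla G(0)=0$ and $\nabla G(p_k)=24\,i^k$ for all $k$.*

*Proof.* Let $\Delta=(2,3)$, and define on $\mathbb R^2$
$$F(u,v)=\tfrac12(|u|-9)_+^2+\tfrac12(|v|-9)_+^2,\qquad\tilde F(z)=\min_{t\ge0}\{F(z-t\Delta)+48t\}.$$
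The function $F$ belongs to $\mathcal F_{0,1}(\mathbb R^2)$ and is invariant under multiplication by $i$.

The function $\tilde F$ is convex. If $t$ attains the minimum at $z$, then $F(\cdot-t\Delta)+48t$ lies above $\tilde F$ and touches it at $z$. It follows that $\tilde F$ is differentiable, that $\nabla\tilde F(z)=\nabla F(z-t\Delta)$, and that $\tilde F\in\mathcal F_{0,1}(\mathbb R^2)$.

The optimality condition in $t$ yields two facts.

- If $\langle\nabla F(z),\Delta\rangle\le48$, then $t=0$ is optimal and $\tilde F(z)=F(z)$.
- At $p_0$ the value $t=1$ is optimal, because $\nabla F(33,9)=(24,0)$. Hence $\nabla\tilde F(p_0)=(24,0)$.

On $U$, let $R=\tilde F-F$ where $u>9$, and $R=0$ elsewhere. Then $R$ vanishes outside the relatively closed set
$$A=\{z\in U:u\ge9,\ \langle\nabla F(z),\Delta\rangle\ge48\},$$
which contains $p_0$. We claim that
$$A\subseteq\{u>9,\ v>0\}.\tag{5.2}$$
Every point of $A$ satisfies $2(u-9)+3(v-9)_+\ge48$. If $u=9$, this forces $v\ge25$, so $23u+47v\ge1382$, contradicting $z\in U$. If $v\le0$, it forces $u\ge33$, so $47u-23v\ge1551$, again a contradiction. This proves (5.2).

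By (5.2), the four sets $i^kA$ are disjoint, and $R=\tilde F-F$ near each point of $A$. Therefore
$$G(z)=F(z)+\sum_{k=0}^3R(i^{-k}z)$$
agrees, near each point of $U$, either with $F$ or with a rotated copy of $\tilde F$. Proposition 2.1(i) gives $G\in\mathcal F_{0,1}(U)$. Near $0$ we have $G=F$, and near $p_k$ we have $G=\tilde F(i^{-k}\,\cdot)$, so the gradients are as stated. ∎

Now put
$$h_0(z)=\frac{1369}{1440}G(z)+\frac1{120}|z|^2 .$$
Then $h_0\in\mathcal F_{1/60,\,1393/1440}(U)$, $\nabla h_0(0)=0$, and
$$\nabla h_0(p_k)=i^k\,\frac{1369+35+12i}{60}=\frac{3-i}5\,p_k=p_k-q_k .$$
The room left in the curvature bounds lets us make the cycle attracting. The next lemma is a routine cutoff argument, which we give in Appendix A.

**Lemma 5.2.** *There are $\delta\in(0,1]$ and $h\in\mathcal F_{1/80,\,79/80}(U)$ such that $\nabla h(0)=0$, the disks $\{|z-p_k|\le\delta\}$ lie in $U$, and*
$$z-\nabla h(z)=q_k+\tfrac12(z-p_k)\qquad\text{whenever }|z-p_k|\le\delta .$$

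### 5.2 Proof of Theorem 1.4

The early coefficients of (M) may be far from $(1,1)$. We use a third coordinate as a clock, which holds the iterates on the cycle until the coefficients have settled.

Put $\varepsilon_k'=|a_k-1|+|b_k-1|$ and
$$\nu_k=(1+a_k+b_k)q_k-a_kq_{k-1}-b_kp_k-p_{k+1}.$$
By (5.1), $|\nu_k|\le c\,\varepsilon_k'$ for an absolute constant $c$.

*Step 1: a trapping neighborhood.* Let
$$M(a,b,\lambda)=\begin{bmatrix}(1+a+b)(1-\lambda)-b&-a\\1-\lambda&0\end{bmatrix}.$$
The eigenvalues of $M(1,1,\frac12)$ have modulus $1/\sqrt2<3/4$. Hence there is a norm $\|\cdot\|_\circ$ on $\mathbb C^2$, dominating the maximum norm, in which $M(a,b,\lambda)$ has operator norm at most $3/4$ for all $(a,b,\lambda)$ near $(1,1,\frac12)$.

For planar iterates $z_k$ of (M) on $h$, set
$$S_k=(z_k-p_k,\ z_{k-1}^+-q_{k-1})^{\mathrm T}.$$
If $\|S_k\|_\circ\le\delta$, then Lemma 5.2 gives
$$S_{k+1}=M(a_k,b_k,\tfrac12)S_k+(\nu_k,0)^{\mathrm T}.$$
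Therefore, for a sufficiently small absolute constant $\varepsilon_0\le1/2$,
$$\|S_k\|_\circ\le\delta\ \text{ and }\ \varepsilon_k'\le\varepsilon_0\quad\Longrightarrow\quad\|S_{k+1}\|_\circ\le\delta.\tag{5.3}$$

*Step 2: an initial segment.* Define $w_{-1}=p_0$ and
$$w_k=\frac{p_{k+1}+b_kp_k+a_kw_{k-1}}{1+a_k+b_k}.$$
These are convex combinations, so $w_k\in U$. By construction, the choice $z_k=p_k$, $z_k^+=w_k$ satisfies the recursion (M). Furthermore,
$$(1+a_k+b_k)(w_k-q_k)=a_k(w_{k-1}-q_{k-1})-\nu_k .$$
For large $k$ we have $a_k/(1+a_k+b_k)\le1/2$, so $\limsup_k|w_k-q_k|\le2c\,\varepsilon_0$. After decreasing the absolute constant $\varepsilon_0$ if necessary, we can choose $K\ge1$ such that
$$\varepsilon_k'\le\varepsilon_0\quad(k\ge K),\qquad\|(0,\,w_{K-1}-q_{K-1})^{\mathrm T}\|_\circ\le\delta.\tag{5.4}$$

*Step 3: the clock.* Let $t_k$ be the iterates of (M) on the function $\lambda t^2/2$, starting from $t_0=1$. For $\lambda$ near $1/2$, the pair $(t_k,t_{k-1}^+)$ evolves under the matrices $M(a_k,b_k,\lambda)$, which are eventually uniform contractions. Hence $t_k\to0$.

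Each $t_k$ is a polynomial in $\lambda$ of degree exactly $k$. By avoiding countably many values, we may fix such a $\lambda\in(1/4,3/4)$ for which the numbers $t_k$ are distinct and nonzero.

Each $t_k$ is then isolated among these numbers. So there is a smooth, compactly supported function $P:\mathbb R\to\mathbb R^2$ with the following properties:

- $P$ equals the constant $q_k-w_k$ near $t_k$, for every $k<K$.
- $P$ vanishes near $0$, and near $t_k$ for every $k\ge K$.

*Step 4: the objective function.* On $C=U\times\mathbb R$, define
$$f(z,t)=h(z)+\frac\lambda2t^2+\langle z,P(t/Z)\rangle .$$
Since $U$ is bounded, the Hessian of the last term is $O(1/Z)$ uniformly on $C$. Fix $Z$ so large that $f\in\mathcal F_{1/100,\,1}(C)$. The gradient vanishes at the origin, which is therefore the minimizer.

Start from $x_0=(p_0,Z)$. Because $P'(t_k)=0$, we have
$$\nabla f(z,Zt_k)=\bigl(\nabla h(z)+P(t_k),\ \lambda Zt_k\bigr)\qquad(z\in U).$$
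By induction, the third coordinate of $x_k$ is $Zt_k$, and the planar coordinates satisfy $z_k=p_k$ for $k\le K$ and $z_k^+=w_k$ for $k<K$. From time $K$ on, they follow (M) on $h$.

By (5.3) and (5.4), $\|S_k\|_\circ\le\delta$ for all $k\ge K$. In particular, every $x_k$ and every $x_k^+$ lies in $C$.

Finally, every point of $[q_k,p_{k+1}]$ has inner product at least $37/5$ with the unit vector $p_{k+1}/37$. For $k\ge K$, the segment $[z_k^+,z_{k+1}]$ lies within distance $\delta\le1$ of $[q_k,p_{k+1}]$. Thus every $x\in[x_k^+,x_{k+1}]$ has $\|x\|\ge6$, and strong convexity gives $f(x)-f_*\ge36/200$. ∎

## Appendix A. Proof of Lemma 5.2

For $k=0,1,2,3$, let
$$D_k(z)=h_0(p_k)+\langle\nabla h_0(p_k),z-p_k\rangle+\tfrac14|z-p_k|^2-h_0(z).$$
Write $r=|z-p_k|$. Since $h_0\in\mathcal F_{0,1}(U)$, inequality (2.1) gives $|\nabla D_k|\le r/2$, and hence $|D_k|\le r^2/4$.

Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\varepsilon>0$, put $\chi_k(z)=\omega(\varepsilon\ln r)$, with $\chi_k(p_k)=1$. The functions $\chi_k$ are smooth and have disjoint supports inside $U$. Each equals $1$ near $p_k$, and
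$$|\nabla\chi_k|=O(\varepsilon/r),\qquad\|\nabla^2\chi_k\|=O(\varepsilon/r^2).$$

Set $h=h_0+\sum_{k=0}^3\chi_kD_k$. Almost everywhere on the support of $\chi_k$,
$$\nabla^2h=(1-\chi_k)\nabla^2h_0+\frac{\chi_k}2I+\Bigl(\nabla\chi_k\nabla D_k^{\mathrm T}+\nabla D_k\nabla\chi_k^{\mathrm T}+D_k\nabla^2\chi_k\Bigr).$$
The sum of the first two terms has eigenvalues in $[1/60,\,1393/1440]$, and the term in parentheses is uniformly $O(\varepsilon)$. Proposition 2.1(ii) therefore gives $h\in\mathcal F_{1/80,\,79/80}(U)$ for small $\varepsilon$.

Near $0$ we have $h=h_0$. For $r\le\delta:=\exp(-2/\varepsilon)$ we have $\nabla h(z)=p_k-q_k+\frac12(z-p_k)$, as required. ∎
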